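# On the Number of Labels That Make Multi-Objective Comparisons Convex

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reward learning from pairwise comparisons with $d$ conflicting objectives. When the expert answers *better*, *worse*, *indifferent*, or *incomparable*, Drago et al. (2026) showed that no model obeying their desiderata has a negative log-likelihood that is convex in the utility difference. We let the expert attach a reason to an incomparability and ask how many labels restore convexity. Under their three desiderata, the answer is exactly $2d$ for every $d\ge3$. It is $2d+1$ if swapping the two trajectories must permute the labels. The lower bound rests on a geometric theorem: a positively weighted tiling of $\mathbb R^d$ by convex cones that includes a pointed cone and its opposite has at least $2d-1$ members. We also show that, for $d\ge3$, no finite set of reasons makes the multi-objective Bradley-Terry model convex. Finally, we give a logit model with the optimal $2d+1$ labels, for which a single convex program estimates every objective.

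## 1 Introduction

In *preference-based reinforcement learning*, an agent infers a reward from an expert's comparisons of trajectories (Christiano et al., 2017). The usual link between rewards and answers is the *Bradley-Terry* model (BT; Bradley and Terry, 1952), or its extension with ties (Davidson, 1970). Both have a *negative log-likelihood* (NLL) that is convex in the utility difference. Fitting a linear reward is therefore a convex problem.

When objectives conflict, a rational expert may find two trajectories incomparable (Aumann, 1962). Drago et al. (2026) formalize this as *comparison-based reinforcement learning* (CbRL), with a $d$-dimensional utility and incomparability as a fourth outcome. They state three desiderata for a rationality model and prove that, for $d\ge2$, the first already rules out a convex NLL. Their *multi-objective Bradley-Terry* (MOBT) model is accordingly non-convex, and their error bound for its local optima does not vanish with the sample size.

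The obstruction is that a single label must serve opposite conflicts. "Faster but less safe" and "safer but slower" are both recorded as incomparable, while their midpoint is a tie. This suggests recording *why* a pair is incomparable, and leads to our question:

> *How many labels must the expert be given for a compliant model to have a convex NLL?*

Several answers are plausible. Five labels separate each conflict from its opposite. A count of about $d$ is also natural, since the $d$ convex sets $\{\delta_i\ge0\ge\delta_{i+1}\}$, with cyclic indices, cover all conflicts. A separate preference for each objective takes $2^d$ labels. Table 1 gives the exact counts, and Appendix A discusses related works.

| Requirements on a convex model, $d\ge2$ | Number of labels |
|---|---|
| Compliance in the limits | more than $4$ (Drago et al., 2026) |
| Limits and symmetry | exactly $5$ |
| Limits, symmetry, and dominance | **exactly $\max\{5,2d\}$** |
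| The above, with labels permuted by swapping the pair | **exactly $2d+1$** |
| Merging the reasons yields MOBT, $d\ge3$ | no finite number |

*Table 1: Minimum number of labels for a convex NLL.*

**Original Contributions.**

- In Section 2, we determine the minimum number of labels (Theorem 1) through a lower bound for weighted tilings by cones (Theorem 2). We also show that reasons can make MOBT convex for $d=2$, but not for $d\ge3$ (Proposition 2).
- In Section 3, we introduce a logit model with $2d+1$ labels that satisfies all three desiderata for every $d\ge2$ (Proposition 3). Standard likelihood arguments then give guarantees on the label distribution, the reward, and the Pareto front (Theorems 3 and 4, Corollary 1).

**Notation.** We write $[d]=\{1,\dots,d\}$, $\mathbf 1$ for the all-ones vector, and $e_i$ for the canonical basis. Vector inequalities are element-wise. A sign vector $t\in\{-1,1\}^d$ is *mixed* if $t\ne\pm\mathbf 1$. The *lineality space* of a closed convex cone $K$ is $K\cap(-K)$, and $K$ is *pointed* if this space is $\{0\}$. The notation $\widetilde O$ hides constants and logarithmic factors.

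## 2 Framework for Incomparability with Reasons

In this section, we extend the feedback of CbRL, recall the desiderata, and state the main result. We then describe the geometry behind it. All proofs are in Appendix B.

**Comparison Feedback.** The expert has a utility $u(\tau)\in\mathbb R^d$ for each trajectory $\tau$. The answer for a pair $(\tau,\tau')$ depends on $\delta=u(\tau)-u(\tau')$. The four *outcomes* are direct preference $\succ$, inverse preference $\prec$, indifference $\sim$, and incomparability $\parallel$.

**Definition 1 (Model with Reasons).** Let $\mathcal R$ be a finite set of *reasons*, and let $\mathcal Y=\{\succ,\prec,\sim\}\cup\mathcal R$ be the set of *labels*. A *model* is a family of functions $f_y:\mathbb R^d\to[0,1]$, $y\in\mathcal Y$, that sum to one. The probability of incomparability is $f_\parallel=\sum_{r\in\mathcal R}f_r$.

Reasons need not have any prescribed meaning, and we discard those with $f_r\equiv0$. The setting of Drago et al. (2026) is $|\mathcal R|=1$. We impose their desiderata, unchanged, on the four outcome probabilities.

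**Definition 2 (Compliance; Drago et al., 2026).** A model is *compliant* if it satisfies the following.

- **(D1) Limits.** As $\delta\to0$, the unique most probable outcome in the limit is $\sim$. Along $\delta=\lambda t$ with $\lambda\to+\infty$, it is $\succ$ for $t=\mathbf 1$, $\prec$ for $t=-\mathbf 1$, and $\parallel$ for every mixed sign vector $t$.
- **(D2) Symmetry.** $f_\succ(\delta)=f_\prec(-\delta)$, and the functions $f_\sim$ and $f_\parallel$ are even.
- **(D3) Dominance.** If $\delta\ge0$ and $\delta\ne0$, then $f_\succ(\delta)>\max\{f_\prec(\delta),f_\parallel(\delta)\}$. The same holds for $\delta\le0$ with $\succ$ and $\prec$ exchanged.

**Definition 3 (Convexity and Reversibility).** A model is *convex* if every $f_y$, $y\in\mathcal Y$, is continuous and $-\log f_y$ is convex, possibly with value $+\infty$. It is *reversible* if there is an involution $\iota$ of $\mathcal R$ with $f_{\iota(r)}(\delta)=f_r(-\delta)$.

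Continuity is automatic when the NLL is finite and convex. Reversibility extends (D2) from outcomes to reasons. We can now state the main result.

**Theorem 1 (Label Complexity of Convexity).** *Let $d\ge2$.*

1. *The minimum number of labels of a compliant convex model is $\max\{5,2d\}$.*
2. *The minimum number of labels of a compliant, convex, and reversible model is $2d+1$.*

*Both minima are attained by models with finite NLL.*

The lower bounds assume no softmax structure and no noise model, and they allow the expert to remain random in the limit. The counts also do not depend on (D1) being imposed only along sign vectors. They are unchanged if the most probable limiting outcome must follow the Pareto order along every ray with no zero coordinate (Remark 1).

The growth with $d$ comes from dominance, as the next result shows.

**Proposition 1 (Five Labels without Dominance).** *For every $d\ge2$, some convex reversible model with five labels satisfies (D1) and (D2).*

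**Geometry in the Limit.** Each label $y$ of a convex model has a *limit cone* $K_y$, made of the directions along which $f_y$ never decreases. As $\lambda\to+\infty$, the value $f_y(\lambda v)$ tends to $\sup f_y$ if $v$ is interior to $K_y$, and to zero if $v\notin K_y$ (Lemma 1). Since probabilities sum to one, the limit cones with non-empty interior form the following structure.

**Definition 4 (Weighted Tiling).** A *weighted tiling* of $\mathbb R^d$ is a finite family of closed convex cones $K_i$ with non-empty interior, together with weights $c_i>0$, such that $\sum_ic_i\mathbb 1_{K_i}$ is constant outside $\bigcup_i\partial K_i$. Members may overlap or repeat. A member is *sharp* if it is neither a half-space nor the whole space, i.e., if its lineality space has codimension at least two.

**Theorem 2 (Tilings with Opposite Cones).** *Let $d\ge2$. If a weighted tiling of $\mathbb R^d$ has a pointed cone $K$ and its opposite $-K$ as members, then at least $2d-3$ other members are sharp.*

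The bound is attained for every $d\ge3$. The proof examines the faces of $K$ of dimension $d-2$. Each such face gives either a hyperplane through the interior of $K$ that avoids two other members, or a member determined by that face alone. The first case allows induction on $d$. If it never occurs, there are at least $\binom d2\ge2d-3$ other members.

To derive Theorem 1, we show that the desiderata leave $K_\succ$ with a lineality space of dimension at most one. If the dimension is one, the two reasons saved in Theorem 2 are needed elsewhere.

Every member of a weighted tiling is polyhedral (Lemma 2), and this settles the question for MOBT. That model is the softmax of the scores $\mathbf 1^\top\delta/2$, $-\mathbf 1^\top\delta/2$, $\alpha$, and $\gamma\|\Pi\delta\|_2+\beta$, for $\succ,\prec,\sim,\parallel$ respectively. Here $\gamma>0$ and $\Pi$ is the orthogonal projection onto $\mathbf 1^\perp$.

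**Proposition 2 (Refining MOBT).** *For $d=2$, the outcome probabilities of MOBT are those of a convex model with five labels. For $d\ge3$, they are not those of any convex model.*

## 3 A Label-Optimal Rationality Model

In this section, we introduce the *objection Bradley-Terry* (OBT) model, which attains the reversible bound. We then study estimation, identifiability, and downstream guarantees.

The expert reports an incomparability by naming a favored trajectory and one objective that speaks against it. The reason $(j,+)$ reads "I would prefer $\tau$, were it not for objective $j$", and $(j,-)$ says the same of $\tau'$. Objective $1$ is *primary*: it has a larger weight and is never cited as an objection.

**Definition 5 (OBT Model).** Let $d\ge2$, $\alpha,\beta\in\mathbb R$, and
$$s(\delta)=\tfrac12\big((d-1)\delta_1+\delta_2+\dots+\delta_d\big).$$
The OBT model is $f_y\propto\exp(h_y)$, with scores
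$$h_\succ=s,\qquad h_\prec=-s,\qquad h_\sim=\alpha,\qquad h_{j,\pm}=\pm(s-\delta_j)+\beta-\log(2d-2),$$
for $j=2,\dots,d$.

**Proposition 3 (Compliance of OBT).** *For every $d\ge2$ and $\alpha>0\ge\beta$, the OBT model is compliant, convex, and reversible, and has $2d+1$ labels.*

Conditioned on a clear preference, OBT is the BT model with scalar utility difference $2s$.

### 3.1 Estimating the Expert's Model

We use the linear setting of Drago et al. (2026).

**Assumption 1 (Bounded Linear Utility).** There are $R,\Lambda\ge1$ and known features $\phi(\tau)\in\mathbb R^k$ with $\|\phi(\tau)-\phi(\tau')\|_2\le\Lambda$ for all $\tau,\tau'$. The expert follows OBT with $u(\tau)=M^*\phi(\tau)$ and
$$\theta^*=(M^*,\alpha^*,\beta^*)\in\Theta=[-R,R]^{d\times k}\times[0,R]\times[-R,0].$$

Pairs are drawn from a distribution $\mathcal Q$, and $x=\phi(\tau)-\phi(\tau')$. Let $\mathcal P_\theta$ be the joint law of a pair and its label. Given $N$ i.i.d. samples from $\mathcal P_{\theta^*}$, the empirical NLL is convex on $\Theta$, because all scores are affine in $\theta$. Let $\hat\theta=(\hat M,\hat\alpha,\hat\beta)$ be any local, hence global, minimizer. For $\eta\in(0,1)$, set
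$$L=2d\Lambda\sqrt k,\qquad \varepsilon_N=\frac{1+(dk+2)\log(1+RLN)+\log(1/\eta)}{N}.$$

**Theorem 3 (Estimation Error).** *Under Assumption 1, with probability at least $1-\eta$,*
$$D_{\rm KL}(\mathcal P_{\theta^*}\|\mathcal P_{\hat\theta})\le4(1+RL)\,\varepsilon_N=\widetilde O\!\left(\frac{R\Lambda d^2k^{3/2}}{N}\right).$$

### 3.2 Identifying the Objectives

The label probabilities determine $\delta$, since
$$2s=\log\frac{f_\succ}{f_\prec},\qquad 2\delta_j=\log\frac{f_\succ\,f_{j,-}}{f_\prec\,f_{j,+}}\quad(j\ge2).\tag{1}$$
As in Drago et al. (2026), let $\lambda_2$ be the smallest eigenvalue of $\mathbb E_{\mathcal Q}[xx^\top]$, and let $\omega>0$ be the essential infimum under $\mathcal Q$ of the expert's smallest label probability. Write $M_j$ for row $j$ of $M$.

**Theorem 4 (Recovery of Every Objective).** *Under Assumption 1, suppose that $\lambda_2>0$. Then $\mathcal P_\theta=\mathcal P_{\theta^*}$ implies $M=M^*$. Moreover, with probability at least $1-\eta$,*
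$$\max_{j\in[d]}\|\hat M_j-M_j^*\|_2\le\xi_N:=7(1+RL)\sqrt{\frac{\varepsilon_N}{\omega\lambda_2}}.$$

As in other logit models, $1/\omega$ can be exponential in the range of the scores.

### 3.3 Recovering the Pareto Front

Let $\psi(\pi)=\mathbb E_{\tau\sim\pi}[\phi(\tau)]$. A policy $\pi$ is *$\varepsilon$-Pareto optimal* for $M$ if no policy $\pi'$ satisfies $M(\psi(\pi')-\psi(\pi))>\varepsilon\mathbf 1$.

**Corollary 1 (Two-Sided Front Guarantee).** *On the event of Theorem 4, a policy that is $\varepsilon$-Pareto optimal for one of $\hat M$ and $M^*$ is $(\varepsilon+\Lambda\xi_N)$-Pareto optimal for the other. For every weight $w$ in the simplex, a maximizer of $w^\top\hat M\psi(\pi)$ is $\Lambda\xi_N$-optimal for $w^\top M^*\psi(\pi)$.*

The error is $\widetilde O(N^{-1/2})$ for every $d$. The end-to-end bound of Drago et al. (2026) for local optima is of order $N^{-1/4}$ plus a non-vanishing term, for $d\in\{2,3\}$. The two results concern different experts, since ours gives richer answers.

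## 4 Discussion and Open Challenges

**Other Losses.** Theorem 1 concerns convexity of the NLL in $\delta$. It is not a hardness result for non-convex models. We do not know whether another convex loss can recover $\delta$ from fewer labels.

**Other Desiderata.** Our lower bound uses (D2) to make the two preference cones opposite. We leave open the exact count under (D1) and (D3) alone.

**Behavioral Plausibility.** Our model with $2d$ labels gives indifference a constant probability, and serves only to prove tightness. OBT is more natural, but singles out one objective. With two more labels, all objectives can be treated alike (Remark 2). Whether human experts answer in this way is an empirical question.

## References

- R. Aharoni and N. Linial. Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas. *J. Combin. Theory A*, 43, 1986.
- R. J. Aumann. Utility theory without the completeness axiom. *Econometrica*, 30, 1962.
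- L. Birgé and P. Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. *Bernoulli*, 4, 1998.
- R. A. Bradley and M. E. Terry. Rank analysis of incomplete block designs: I. *Biometrika*, 39, 1952.
- Y. Chen, A. Chakraborty, and A. Bhadra. Covariate-dependent joint modeling of multivariate ordinal preferences and its connections with comparison models. arXiv:2610.09070, 2026.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NIPS*, 2017.
- J. Dai et al. Safe RLHF: Safe reinforcement learning from human feedback. *ICLR*, 2024.
- R. R. Davidson. On extending the Bradley-Terry model to accommodate ties in paired comparison experiments. *JASA*, 65, 1970.
- S. Drago, M. Mussi, L. Bianconi, and A. M. Metelli. On generalizing preference-based reinforcement learning to multi-objective problems. arXiv:2607.11432, 2026.
- Y. Filmus, E. A. Hirsch, S. Kurz, F. Ihringer, A. Riazanov, A. Smal, and M. Vinyals. Irreducible subcube partitions. *Electron. J. Combin.*, 30(3), 2023.
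- B. Flanigan and M. Si. Internal pluralism and the limits of pairwise comparisons. arXiv:2607.02672, 2026.
- D. Fotakis, A. Kalavasis, V. Kontonis, and C. Tzamos. Efficient algorithms for learning from coarse labels. *COLT*, 2021.
- E. León and G. M. Ziegler. Spaces of convex $n$-partitions. arXiv:1511.02904, 2015.
- J. W. Pratt. Concavity of the log likelihood. *JASA*, 76, 1981.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.
- H. G. Ramaswamy and S. Agarwal. Convex calibration dimension for multiclass loss matrices. *JMLR*, 17, 2016.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- L. Sablica, K. Hornik, and T. Rusch. The geometry of existence and uniqueness of maximum likelihood estimation in categorical response models. arXiv:2610.08100, 2026.
- R. Schneider. *Convex Bodies: The Brunn-Minkowski Theory*, 2nd ed. Cambridge University Press, 2014.
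- T. Zhang. From $\varepsilon$-entropy to KL-entropy. *Ann. Statist.*, 34, 2006.
- B. Zhu, M. I. Jordan, and J. Jiao. Principled reinforcement learning with human feedback from pairwise or $K$-wise comparisons. *ICML*, 2023.

## A Extended Related Works

**Comparisons with Several Objectives.** The closest work is Drago et al. (2026), to whom the setting, the desiderata, and the impossibility for four labels are due. For $d=2$, they optimize MOBT by enumerating the signs of the conflicts, which anticipates the use of two reasons. Flanigan and Si (2026) also study answers that distinguish conflict from indifference. Other approaches collect an answer for each objective (Dai et al., 2024; Chen et al., 2026). We know of no earlier lower bound on the number of labels of a convex model that grows with $d$.

**Concave Log-Likelihoods.** Observing which convex cell contains a point perturbed by log-concave noise gives a concave log-likelihood. This follows from Prékopa (1973); see also Pratt (1981), Fotakis et al. (2021), and Sablica et al. (2026). Our construction with $2d$ labels uses this device. Our lower bound cannot assume such a representation, which is why weighted tilings arise. Ramaswamy and Agarwal (2016) study a complementary question, fixing the labels and minimizing the dimension of a convex surrogate.

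**Convex and Subcube Partitions.** The cells of a finite convex partition are polyhedral (León and Ziegler, 2015, Proposition 2.3). Lemma 2 is the analogue for overlapping weighted cones. By Tarsi's lemma (Aharoni and Linial, 1986), a subcube partition that involves all $d$ coordinates has at least $d+1$ parts.

Filmus et al. (2023) study the size of subcube partitions under an irreducibility hypothesis. The five-cell partition from which our construction starts is their $S_3$. They also note that its cyclic analogue, with $d+2$ cells, overlaps for $d\ge4$. Theorem 2 assumes two opposite members instead of irreducibility, and allows arbitrary convex cones, overlaps, and weights.

**Statistical Analysis.** The proof of Theorem 3 is the standard Hellinger argument for maximum likelihood (see Zhang, 2006). The passage to parameters follows Zhu et al. (2023) and Drago et al. (2026). We claim no novelty for these techniques.

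## B Omitted Proofs

The proofs use Lemmas 1 and 2 from Appendix C.

### B.1 Proof of Theorem 1

For $d=2$, we use the non-convexity proposition of Drago et al. (2026): for $d\ge2$, no model with a single reason satisfies (D1) and has $-\log f_y$ convex for all $y$. Hence five labels are needed. Proposition 3 gives the upper bound $2d+1$ for every $d\ge2$. It remains to prove the lower bounds and the upper bound $2d$, for $d\ge3$.

**Lower Bounds.** Fix a compliant convex model. By (D1), none of $f_\succ,f_\prec,f_\sim$ is identically zero. Let $g_y(v)=\lim_{\lambda\to+\infty}f_y(\lambda v)$, which exists by Lemma 1, and let $g_\parallel=\sum_{r}g_r$.

Write $K=K_\succ$ and $V=K_\sim$. By (D2), $K_\prec=-K$ and $V=-V$. Thus $V$ is a linear subspace, and $f_\sim$ is invariant under translations by $V$.

Call a reason *oriented* if its limit cone is not a linear subspace. We prove that
$$\text{there are at least }2d-3\text{ oriented reasons.}\tag{2}$$
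This gives $|\mathcal Y|\ge2d$. In a reversible model, $K_{\iota(r)}=-K_r$, so $\iota$ permutes the oriented reasons without fixed points. Their number is then even, hence at least $2d-2$, and $|\mathcal Y|\ge2d+1$.

*Step 1: $K$ contains the non-negative orthant.* Suppose that $v\ge0$ and $v\notin K$. Then $g_\succ(v)=0$, and (D3) gives $g_\prec(v)=g_\parallel(v)=0$. Hence $g_\sim(v)=1$, so $v\in V$ and $f_\sim(v)=1$. This contradicts $f_\succ(v)>0$, which follows from (D3).

In particular, $K$ has non-empty interior. If $K$ is pointed, Lemma 2 and Theorem 2 give $2d-3$ labels other than $\succ,\prec$ with sharp limit cones. A sharp cone is not a subspace, so these labels are oriented reasons, and (2) holds.

From now on, assume that $W=K\cap(-K)\ne\{0\}$. Both $f_\succ$ and $f_\prec$ are invariant under translations by $W$.

*Step 2: $\dim W=1$, $W\not\subseteq V$, and $\dim(V+W)\ge d-1$.* Take $w\in W$ and $i\in[d]$ with $w_i=\|w\|_\infty=1$. Let $t=\mathbf 1-2e_i$, a mixed sign vector, and let $z=t+w$. Then $z\ge0$, and its support is
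$$S=\{j\ne i:w_j>-1\}.$$

Suppose that $S\neq\emptyset$, and let $z'\ge0$ be any vector with support $S$. It lies between two positive multiples of $z$. By Step 1, $f_\succ$ is non-decreasing and $f_\prec$ is non-increasing in each coordinate. Together with invariance along $w$, this gives
$$g_\succ(z')=g_\succ(z)=g_\succ(t),\qquad g_\prec(z')=g_\prec(z)=g_\prec(t).$$
By (D3) and (D1), $g_\parallel(z')\le g_\succ(z')=g_\succ(t)<g_\parallel(t)$. The four limits sum to one, so
$$g_\sim(z')>g_\sim(t)\ge0.$$
Thus every such $z'$ lies in $V$, and so $e_j\in V$ for all $j\in S$. Taking $z'=z$ also shows that $w\notin V$.

Let $J=\{j:e_j\notin V\}$. Whether or not $S$ is empty, we have shown that
$$w\in W,\ \ w_i=\|w\|_\infty=1\quad\Longrightarrow\quad w_j=-1\ \text{ for all }j\in J\setminus\{i\}.$$
Apply this to $\pm w/\|w\|_\infty$, for any non-zero $w\in W$. It follows that $|w_j|=\|w\|_\infty$ for every $j\in J$, and that no two of these entries have the same sign. Hence $|J|\le2$ and $\dim V\ge d-2$.

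Now fix $w\in W$ with $\|w\|_\infty=1$. Choose its sign so that at least as many entries equal $1$ as equal $-1$. Then $|S|\ge d-1-\lfloor d/2\rfloor\ge1$, so $w\notin V$. This gives $\dim(V+W)\ge d-1$ and $J\ne\emptyset$. For $j\in J$, the $j$-th coordinate vanishes on no non-zero vector of $W$. Hence $W=\mathbb Rw$.

*Step 3: Limits along $w$.* Define the disjoint sets
$$\mathcal Y_0=\{y:W\subseteq K_y\},\qquad \mathcal Y_+=\{y:w\in K_y\}\setminus\mathcal Y_0,\qquad \mathcal Y_-=\{y:-w\in K_y\}\setminus\mathcal Y_0.$$
The labels $\succ,\prec$ lie in $\mathcal Y_0$, and $\sim$ lies in none of the three sets. Every element of $\mathcal Y_+\cup\mathcal Y_-$ is an oriented reason.

Let $f_y^\pm(\delta)=\lim_{\lambda\to+\infty}f_y(\delta\pm\lambda w)$. By Lemma 1, $f_y^+$ equals $f_y$ for $y\in\mathcal Y_0$, is a non-decreasing limit for $y\in\mathcal Y_+$, and is zero otherwise.

The functions $f_y^+$ are therefore log-concave, lower semicontinuous, and invariant along $W$. They sum to one, so each is also upper semicontinuous, hence continuous. Since $\sum_{y\in\mathcal Y_0}f_y(0)\le1-f_\sim(0)<1$, the set $\mathcal Y_+$ is non-empty. The same statements hold for $f^-$ and $\mathcal Y_-$.

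On $\mathbb R^d/W\cong\mathbb R^{d-1}$, the preference labels have the opposite pointed limit cones $\pm K/W$. By Lemma 2 and Theorem 2, at least $2d-5$ reasons in $\mathcal Y_0\cup\mathcal Y_+$ have a sharp limit cone under $f^+$. All of them are oriented in the original model, since $f_y^+=f_y$ for $y\in\mathcal Y_0$. Likewise, $\mathcal Y_0\cup\mathcal Y_-$ contains at least $2d-5$ oriented reasons.

If $|\mathcal Y_+|\ge2$, adding $\mathcal Y_+$ to the latter collection proves (2). Otherwise, $\mathcal Y_+=\{r\}$ and
$$f_r^+=1-\sum_{y\in\mathcal Y_0}f_y\ge f_\sim.$$
On $V$, the function $f_\sim$ is a positive constant. By Lemma 1, the limit cone of $f_r^+$ contains $V$, and it also contains $W$. By Step 2, it is not sharp. Thus the $2d-5$ reasons given by $f^+$ all lie in $\mathcal Y_0$. Adding $r$ and one element of $\mathcal Y_-$ proves (2).

**Upper Bound $2d$.** Let $C_\succ=\mathbb R^d_{\ge0}$ and $C_\prec=\mathbb R^d_{\le0}$. Assign one reason to each of the $2d-3$ cones
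$$\{v_1\ge0\ge v_2\},\qquad\{v_2\ge0\ge v_3\},\qquad\{v_3\ge0\ge v_1\},$$
$$\pm\{v:v_1,\dots,v_{j-1}\ge0\ge v_j\},\qquad j=4,\dots,d.$$
A vector with no zero coordinate lies in exactly one cone $C_y$. Indeed, if its first three signs are mixed, it lies in exactly one cone of the first line. Otherwise, its cone is determined by the first sign change, if any. These cones also show that Theorem 2 is tight.

Let $Z\in\mathbb R$ and $\zeta\in\mathbb R^d$ be independent standard Gaussians. Let $B=I+\mathbf 1\mathbf 1^\top/d$ and $\kappa>0$. Define
$$f_\sim=\tfrac25,\qquad f_y=\tfrac35\,p_y\ \ (y\ne\,\sim),\qquad p_y(\delta)=\Pr(B\delta+Z\mathbf 1+\kappa\zeta\in C_y).$$
These functions are positive and continuous, and they sum to one. They are log-concave because marginals of log-concave functions are log-concave (Prékopa, 1973). Symmetry of the noise gives (D2).

Let $\Phi$ be the standard Gaussian distribution function. Then
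$$p_\succ=\mathbb E\,\Phi\big(\min_i(B\delta+\kappa\zeta)_i\big),\qquad p_\prec=\mathbb E\,\Phi\big(-\max_i(B\delta+\kappa\zeta)_i\big).$$
Let $\delta\ge0$ and $a=\mathbf 1^\top\delta/d$. All entries of $B\delta$ lie in $[a,(d+1)a]$. If $\delta\ne0$, then $p_\succ(\delta)>p_\succ(0)=p_\prec(0)>p_\prec(\delta)$. Since $\Phi$ is $1$-Lipschitz, we also have
$$p_\succ-p_\parallel=2p_\succ+p_\prec-1\ge2\Phi(a)-\Phi((d+1)a)-3\kappa\,\mathbb E\|\zeta\|_\infty.$$
The function $2\Phi(a)-\Phi((d+1)a)$ is continuous and positive on $[0,\infty)$, and tends to $1$. Its infimum is therefore positive. For small $\kappa$, we obtain $p_\succ>p_\parallel$ for all $\delta\ge0$, which proves (D3).

At the origin, $f_\parallel<f_\succ=f_\prec\le3/10<f_\sim$. For every sign vector $t$, the vector $Bt$ has the same signs as $t$. Along $\lambda t$, the required outcome thus has limiting probability $3/5$. This proves (D1). ∎

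**Remark 1 (All Directions).** Take instead $B=I$ and $\kappa=0$. The model is still convex and symmetric, although some probabilities vanish. For $\delta\ge0$,
$$p_\succ-p_\parallel=2\Phi(\min_i\delta_i)-\Phi(\max_i\delta_i)>0,$$
and $p_\succ\ge1/2>p_\prec$ if $\delta\ne0$. Along every ray with no zero coordinate, the outcome given by the Pareto order has limiting probability $3/5$. So the model is compliant in this stronger sense. Using the reasons $\pm\{v_1,\dots,v_{j-1}\ge0\ge v_j\}$ for $j=2,\dots,d$ gives a reversible version with $2d+1$ labels, for every $d\ge2$.

### B.2 Proof of Proposition 1

Take the softmax with scores $\pm\mathbf 1^\top\delta/2$ for the preferences, $1$ for indifference, and $\pm d(d\delta_1-\mathbf 1^\top\delta)-\log2$ for two reasons. The scores are affine, so the model is convex. It is reversible and satisfies (D2) by construction.

At the origin, the outcomes $\succ,\prec,\sim,\parallel$ have weights $1,1,e,1$. Along $\pm\mathbf 1$, both reasons have slope zero. Along a mixed sign vector $t$, we have $|dt_1-\mathbf 1^\top t|\ge2$, so one reason has slope at least $2d>|\mathbf 1^\top t|/2$. This proves (D1). ∎

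### B.3 Proof of Theorem 2

By Lemma 2, all members are polyhedral. A *wall* is a hyperplane spanned by a facet of some member. There are finitely many walls, and all pass through the origin.

**A Member Avoided by a Hyperplane.** Fix a face $E$ of $K$ of dimension $d-2$, and let $U$ be its linear span. Choose $p$ in the relative interior of $E$ such that every wall through $p$ contains $U$. For $d=2$, this means $p=0$.

Infinitely many hyperplanes contain $U$ and meet the interior of $K$. Choose one of them, $H$, that is not a wall.

For a member $K_i$ containing $p$, let $T_i\supseteq K_i$ be the intersection of its facet half-spaces whose boundary passes through $p$. If there are none, set $T_i=\mathbb R^d$. Each $T_i$ is invariant under translations by $U$.

Call $v$ *generic* if it lies on no wall through $p$. For generic $v$, evaluating the tiling identity at $p+\epsilon v$ with small $\epsilon>0$ shows that $\sum_{i:p\in K_i}c_i\mathbb 1_{T_i}(v)$ does not depend on $v$. The same is then true of
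$$\sum_{i:\,p\in K_i}c_i\,n_i(v),\qquad\text{where }n_i(v)=\mathbb 1_{T_i}(v)+\mathbb 1_{T_i}(-v).\tag{3}$$
For generic $v$, we have $n_i(v)=2$ if $T_i=\mathbb R^d$, and $n_i(v)\le1$ otherwise.

Take $v\in H\cap\operatorname{int}K$. Then $H=U+\mathbb Rv$, and $v$ is generic because $H$ is not a wall. The cone $T$ associated with $K$ is an intersection of two half-spaces with distinct boundaries. So there is a generic $v'$ with $v',-v'\notin T$.

The term of $K$ in (3) is positive at $v$ and zero at $v'$. Some other term must be smaller at $v$ than at $v'$, and this forces $n_i(v)=0$ for that index $i$. Thus $T_i$ contains neither $v$ nor $-v$, which has two consequences.

- We have $T_i\cap H=U\subseteq\partial T_i$. So the interior of $K_i$ misses $H$, and in particular $K_i\ne\pm K$.
- The cone $T_i$ is neither a half-space nor $\mathbb R^d$. So $K_i$ is sharp, and the lineality space of $T_i$ is exactly $U$.

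For $d=2$, this proves the theorem. Let $d\ge3$, and assume the theorem in dimension $d-1$.

Repeat the argument at $-p$, with $-K$ in place of $K$ and the same $H$. We obtain a sharp member $K_{i'}\ni-p$ whose interior misses $H$. Make these choices for every face $E$ of dimension $d-2$.

**Case 1: $i\ne i'$ for Some Face.** Intersect with $H$ those members whose interior meets $H$. Since $H$ is not a wall, the tiling identity holds on a dense subset of $H$. So these sections, with the same weights, form a weighted tiling of $H$.

This tiling contains the opposite pointed cones $\pm(K\cap H)$. By induction, at least $2d-5$ other sections are sharp in $H$. A section of a half-space or of $\mathbb R^d$ is not sharp, so they come from sharp members. Together with $K_i$ and $K_{i'}$, this gives $2d-3$ sharp members.

**Case 2: $i=i'$ for Every Face.** Then $K_i$ contains both $p$ and $-p$, so all its facet hyperplanes pass through $p$. Hence $K_i=T_i$, and its lineality space is $U$. Since $E=K\cap U$, different faces give different members.

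A pointed polyhedral cone of dimension $d$ has at least $d$ facets. Each of them has at least $d-1$ facets of its own, and each face of dimension $d-2$ lies in exactly two facets. There are therefore at least $\binom d2$ such faces. Finally,
$$\binom d2-(2d-3)=\frac{(d-2)(d-3)}2\ge0.\qquad∎$$

### B.4 Proof of Proposition 2

In MOBT, $f_\succ(\lambda v)$ has a positive limit exactly when $\mathbf 1^\top v/2\ge\gamma\|\Pi v\|_2$. By Lemma 1, this inequality describes $K_\succ$ in any convex model with the same outcome probabilities. This cone has non-empty interior, and its section by $\{\mathbf 1^\top v=1\}$ is a Euclidean ball of dimension $d-1$. For $d\ge3$, it is not polyhedral, contradicting Lemma 2.

For $d=2$, let $a=\gamma(\delta_1-\delta_2)/\sqrt2$. The softmax weight of incomparability splits as
$$e^{\beta+|a|}=e^{\beta-a}+2e^\beta\max\{\sinh a,0\}.$$
Both summands are continuous and log-concave, since $(\log\sinh a)''<0$ for $a>0$. The softmax denominator is log-convex, being a sum of exponentials of convex functions. Assigning one reason to each summand gives a convex model. ∎

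### B.5 Proof of Proposition 3

The scores are affine, so the model is convex. Replacing $\delta$ by $-\delta$ exchanges $\succ$ with $\prec$ and $(j,+)$ with $(j,-)$. This gives (D2) and reversibility.

For (D1), the outcome weights at the origin are $1,1,e^\alpha,e^\beta$, so $\sim$ is the unique mode. Along $\mathbf 1$, the slope of $\succ$ is $d-1$, while the reasons have slopes $\pm(d-2)$.

Let $t$ be a mixed sign vector with $t_1=1$. Then $s(t)\ge0$, and $t_j=-1$ for some $j\ge2$. The reason $(j,+)$ has slope $s(t)+1>|s(t)|$, so $f_\parallel(\lambda t)\to1$. The remaining directions follow by symmetry.

For (D3), let $\delta\ge0$ and $\delta\ne0$. Then $s>0$, so $f_\succ>f_\prec$. Moreover, $0\le\delta_j\le2s$, and hence
$$\frac{f_\parallel}{f_\succ}=\frac{e^\beta}{2d-2}\sum_{j=2}^d\left(e^{-\delta_j}+e^{-(2s-\delta_j)}\right)<1.\qquad∎$$

**Remark 2 (Treating All Objectives Alike).** Take $s=\mathbf 1^\top\delta/2$, allow objections for all $j\in[d]$, and replace $2d-2$ by $2d$. The computation for (D3) is unchanged. If $v>0$, then $|s(v)-v_j|<s(v)$ for every $j$. If $s(v)\ge0$ and $v_j<0$, then $s(v)-v_j>|s(v)|$. This model, with $2d+3$ labels, is therefore compliant. Along every ray with no zero coordinate, its outcome follows the Pareto order with probability tending to one.

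### B.6 Proofs of Theorems 3 and 4 and Corollary 1

**Theorem 3.** Write $f_\theta(y|x)$ for the label probabilities. The coefficient vectors of $s$ and $s-\delta_j$ have $\ell_1$-norm $d-1$. Each score is thus Lipschitz in $\|\theta\|_\infty$ with constant $(d-1)\Lambda\sqrt k+1\le L/2$. Hence $\log f_\theta(y|x)$ is $L$-Lipschitz.

Let $\rho(\theta)=\mathbb E_{\mathcal Q}\sum_y\sqrt{f_\theta(y|x)f_{\theta^*}(y|x)}$. Take a $1/(LN)$-net $\mathcal N$ of $\Theta$ in $\|\cdot\|_\infty$ with $|\mathcal N|\le(1+RLN)^{dk+2}$. The square root of the likelihood ratio of the sample has expectation $\rho(\theta)^N$. By Markov's inequality and a union bound, with probability at least $1-\eta$,
$$\frac12\sum_{n=1}^N\log\frac{f_\theta(y_n|x_n)}{f_{\theta^*}(y_n|x_n)}\le N\log\rho(\theta)+\log\frac{|\mathcal N|}\eta\qquad\text{for all }\theta\in\mathcal N.$$

Let $\theta$ be the net point nearest to $\hat\theta$. By optimality of $\hat\theta$, the left-hand side is at least $-1/2$. Also, $\rho(\hat\theta)\ge e^{-1/(2N)}\rho(\theta)$. Therefore
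$$1-\rho(\hat\theta)\le-\log\rho(\hat\theta)\le\varepsilon_N.\tag{4}$$
For distributions $P,Q$ with Hellinger affinity $\rho$, Birgé and Massart (1998, Lemma 5) give
$$D_{\rm KL}(P\|Q)\le\big(4+2\log\|dP/dQ\|_\infty\big)(1-\rho).$$
Here the log-ratio is at most $2RL$, and the claim follows. ∎

**Theorem 4.** If $\mathcal P_\theta=\mathcal P_{\theta^*}$, then (1) gives $Mx=M^*x$ almost surely. Since $\lambda_2>0$, this implies $M=M^*$.

For the error bound, let $\Delta_y=\log\big(f_{\hat\theta}(y|x)/f_{\theta^*}(y|x)\big)$ and $b=(\hat M-M^*)x$. By (1), $|b_j|\le\|\Delta\|_2$ for $j\ge2$, and $|2s(b)|\le\sqrt2\|\Delta\|_2$. Hence $|b_1|\le(1+\sqrt2)\|\Delta\|_2$, and $b_j^2\le6\|\Delta\|_2^2$ for all $j$.

Using $|e^a-1|\ge|a|/(1+|a|)$ and $|\Delta_y|\le2RL$, we obtain, almost surely,
$$\sum_y\Big(\sqrt{f_{\hat\theta}(y|x)}-\sqrt{f_{\theta^*}(y|x)}\Big)^2\ge\omega\sum_y\big(e^{\Delta_y/2}-1\big)^2\ge\frac{\omega\|\Delta\|_2^2}{4(1+RL)^2}.$$
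The left-hand side has expectation $2(1-\rho(\hat\theta))$ under $\mathcal Q$. By (4),
$$\lambda_2\|\hat M_j-M_j^*\|_2^2\le\mathbb E_{\mathcal Q}[b_j^2]\le48(1+RL)^2\varepsilon_N/\omega.\qquad∎$$

**Corollary 1.** By Jensen's inequality, $\|\psi(\pi')-\psi(\pi)\|_2\le\Lambda$. Every coordinate of $(\hat M-M^*)(\psi(\pi')-\psi(\pi))$ is thus at most $\Lambda\xi_N$ in absolute value. Both claims follow. ∎

## C Auxiliary Lemmas

The first lemma is standard recession theory (Rockafellar, 1970, Section 8). We include a proof for completeness.

**Lemma 1 (Limit Cone).** *Let $\varphi:\mathbb R^d\to[0,1]$ be continuous, log-concave, and not identically zero. Its limit cone*
$$K=\{v:\varphi(x+\lambda v)\ge\varphi(x)\text{ for all }x\in\mathbb R^d,\ \lambda\ge0\}$$
*is a closed convex cone. As $\lambda\to+\infty$:*

1. *if $v\notin K$, then $\varphi(x+\lambda v)\to0$ for every $x$;*
2. *if $v\in\operatorname{int}K$, then $\varphi(\lambda v)\to\sup\varphi$.*

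*Proof.* The set $K$ is closed under sums and non-negative scaling, and it is closed by continuity.

For the first claim, suppose that $\varphi(x+\lambda_nv)\ge\epsilon>0$ along a sequence $\lambda_n\to\infty$. Fix $x'$ and $\mu>0$, and let $a_n=\mu/\lambda_n$. For large $n$, log-concavity gives
$$\varphi\big((1-a_n)x'+a_n(x+\lambda_nv)\big)\ge\varphi(x')^{1-a_n}\epsilon^{a_n}.$$
Letting $n\to\infty$ yields $\varphi(x'+\mu v)\ge\varphi(x')$, so $v\in K$.

For the second claim, fix $x$. For all large $\lambda$, we have $\lambda v-x\in K$, and hence $\varphi(\lambda v)\ge\varphi(x)$. ∎

**Lemma 2 (Limit Tiling).** *Let $d\ge2$.*

1. *If finitely many functions $\varphi_i$ as in Lemma 1 sum to one, then their limit cones with non-empty interior form a weighted tiling, with weights $c_i=\sup\varphi_i$.*
2. *Every member of a weighted tiling is polyhedral.*

*Proof.* For the first claim, let $v$ lie outside the boundaries of all the limit cones, including those with empty interior. Passing to the limit in $\sum_i\varphi_i(\lambda v)=1$ gives $\sum_ic_i\mathbb 1_{K_i}(v)=1$, where only cones with non-empty interior contribute. Such points $v$ are dense. The sum over the cones with non-empty interior is locally constant outside their boundaries, so it equals one there.

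For the second claim, fix a member $K$. For each member $K_i$ whose interior is disjoint from that of $K$, choose a closed half-space $H_i\supseteq K$ with $K_i\cap\operatorname{int}H_i=\emptyset$. Let $K'\supseteq K$ be the intersection of these half-spaces, or $\mathbb R^d$ if there are none. We show that $K'=K$.

Otherwise, $\partial K\cap\operatorname{int}K'$ is a non-empty, relatively open subset of $\partial K$. It therefore has positive $(d-1)$-dimensional Hausdorff measure. The boundary points at which a full-dimensional closed convex set has more than one supporting hyperplane have measure zero (Schneider, 2014, Section 2.2). So we can choose $z\in\partial K\cap\operatorname{int}K'$ such that every member with $z\in\partial K_i$ has a unique inner unit normal $\nu_i$ at $z$. Let $\nu$ be the normal of $K$.

Take $v$ orthogonal to none of the $\nu_i$, and evaluate the tiling identity at $z+\epsilon v$ for small $\epsilon>0$. This shows that
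$$\sum_{i:\,z\in\partial K_i}c_i\,\mathbb 1\{\nu_i^\top v>0\}$$
does not depend on $v$. Let $v$ cross $\nu^\perp$ at a point that lies on no hyperplane $\nu_i^\perp\ne\nu^\perp$. The sum cannot jump, so
$$\sum_{i:\,\nu_i=\nu}c_i=\sum_{i:\,\nu_i=-\nu}c_i.$$
The left-hand side is positive. Hence some member $K_i\ni z$ has normal $-\nu$, and its interior is disjoint from that of $K$. But $z\in\operatorname{int}K'\subseteq\operatorname{int}H_i$, which contradicts $K_i\cap\operatorname{int}H_i=\emptyset$. ∎
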